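# The Joint Distributional Little's Law for the Markovian Priority Queue and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional form of Little's law is shown to hold jointly for all classes of the non-preemptive M/M/$c$ priority queue with a common service rate, in spite of overtaking. The queue lengths are conditionally independent Poisson counts over an explicit coupling of the waiting times. The converse is then studied for rules that select a class from the current queue lengths. With two classes, a deterministic rule that obeys the joint law at a single pair of arrival rates must be a static priority. With any number of classes, a deterministic rule obeys it for every division of a fixed load if and only if it is a static priority. A cyclic rule shows that a single vector of arrival rates does not suffice for three or more classes. Among randomized rules that see only which queues are empty, and among all randomized two-class rules, the law holds at all ergodic arrival rates precisely for the mixtures of static priorities.

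*MSC subject classification:* Primary: 60K25; secondary: 90B22, 44A60.

## 1. Introduction

The subject of this paper is the relationship between the joint queue-length distribution of a multi-class Markovian queue and its waiting-time distributions. For one Poisson class served in order of arrival, the distributional form of Little's law represents the queue length as the number of arrivals during an independent waiting time [2, 10, 12]. Its multi-class versions [1, 15] assume that clients do not overtake one another.

In their analytic treatment of the non-preemptive priority queue, Zuk and Kirszenblat [17] use the single-class law to pass between queue-length marginals and the waiting-time distributions of Davis [5]. They note that priorities violate the no-overtaking assumption of [1], and conclude that the waiting-time marginals cannot deliver the joint distribution. That distribution has instead been obtained from the balance equations [13, 16, 17]. The general identities of [4] do permit overtaking, but they relate queue lengths at different epochs and do not involve waiting times.

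This suggests a question: which selection rules are compatible with a joint law? Let $\Lambda_n(x)=x^ne^{-x}/n!$, let $\lambda_1,\ldots,\lambda_K$ be the arrival rates, and let $P$ be the joint probability mass function (PMF) of the queue lengths, conditioned on all servers being busy. We say that the *joint law* holds if

$$
P(\mathbf n)=\mathbb E\prod_{k=1}^K\Lambda_{n_k}(\lambda_kW_k) \tag{1}
$$

for some random vector $(W_1,\ldots,W_K)$ in which each $W_k$ has the wait-conditional waiting-time distribution of class $k$. Any coupling of these distributions is allowed. When all clients are served in order of arrival, (1) holds with $W_1=\cdots=W_K$.

We work with the M/M/$c$ model of [17], which has a common service rate, and with rules that choose the next class on the basis of the current queue lengths. Examples are static priority, longest-queue-first, threshold and switching-curve rules. We find that static priorities obey the joint law, and that they are the *only* deterministic rules of this kind that obey it for every division of a given load. For two classes, one pair of arrival rates already forces this conclusion. For three or more classes it does not, since a rule with cyclic preferences obeys (1) on an open set of arrival rates. We also treat two families of randomized rules. We know of no earlier converse of this type.

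The direct half of the argument has clear antecedents. Stanford, Taylor and Ziedins [14] showed that waiting clients in the accumulating priority queue are conditionally Poisson, and the same mechanism underlies Section 2. Our explicit coupling uses a process with independent increments in the load. It is related to the quasi-product forms of Dębicki, Dieker and Rolski [6] for fluid workloads and busy-period ages. It is also an exact counterpart of Groeneboom's process [9], which Formentin and Swart [8] obtained as the near-critical limit of a priority queue and interpreted as a local Poisson density. The converse, which is our main contribution, draws on Hardy's condition for the moment problem [11] and on Falmagne's theorem on random orderings [3, 7].

Section 2 sets up the model and proves the joint law for mixtures of static priorities. Section 3 constructs the coupling. The two-level converse is derived in Section 4 and the multi-level converse in Section 5. Section 6 treats the cyclic rule, and Section 7 lists what remains open. Three technical lemmas are proved in the appendices.

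## 2. Poisson Mixtures

We consider $K\geq2$ independent Poisson classes and $c$ non-preemptive, non-idling servers with exponential service rate $\mu$. Time is scaled so that $c\mu=1$. The arrival rates then equal the class traffic intensities $r_k>0$, and we always assume that $r\equiv\sum_kr_k<1$. We write $[K]=\{1,\ldots,K\}$, and $\mathbf e_k$ for the unit vectors.

When a server becomes free and the queue-length vector is $\mathbf n\neq\mathbf 0$, it takes the oldest client of class $k$ with probability $p_k(\mathbf n)$, where $p_k(\mathbf n)=0$ if $n_k=0$. The array $p$ is called a *rule*. It does not depend on the arrival rates.

A rule is *deterministic* if its values are all $0$ or $1$. It is *blind* if it depends on $\mathbf n$ only through the set $I$ of non-empty queues, in which case we write $p_k(I)$. A *static priority* selects the first non-empty class in a fixed ordering. A *random priority* draws the ordering afresh at each selection, from a fixed distribution. Both are blind.

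Deleting the periods in which some server is idle leaves a Markov chain with arrival rates $r_k$ and a unit-rate Poisson stream of selection epochs. An epoch that finds the queue empty has no effect. The stationary PMF of this chain is $P$, and its waiting times are the wait-conditional ones, so they are strictly positive. The total queue length evolves as an M/M/1 queue under every rule. Hence $P(\mathbf 0)=1-r$, every $P(\mathbf n)$ is positive, and

$$
(1+r)P(\mathbf n)-\sum_kr_kP(\mathbf n-\mathbf e_k)=\sum_kp_k(\mathbf n+\mathbf e_k)P(\mathbf n+\mathbf e_k)+(1-r)\delta(\mathbf n). \tag{2}
$$

Here $\delta$ is the indicator of the origin, and arrays vanish at negative indices.

On summable arrays, we introduce the operators

$$
S_kf(\mathbf n)=f(\mathbf n+\mathbf e_k),\qquad Z_kf(\mathbf n)=f(\mathbf n-\mathbf e_k),\qquad O_kf(\mathbf n)=\mathbf 1\{n_k=0\}f(\mathbf n),
$$

together with

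$$
T_pf=\sum_kS_k(p_kf),\qquad \mathcal A_\theta=\theta+\sum_kr_k(1-Z_k).
$$

Then (2) reads $(\mathcal A_1-T_p)P=(1-r)\delta$.

For $B\subseteq[K]$, let $\mathcal M_B$ be the cone of summable arrays that are Poisson mixtures in the coordinates of $B$. That is, for each fixed value of the other coordinates, the array equals $\int\prod_{k\in B}\Lambda_{n_k}(x_k)\,d\nu(\mathbf x)$ for some finite positive measure $\nu$ on $[0,\infty)^B$. The following is proved in Appendix A.

**Lemma 1.** *(a) Every $S_k$ and $O_k$ preserves $\mathcal M_B$, and so does $1-O_k$ when $k\notin B$.*

*(b) Let $\theta\geq1$. Let $T$ be a linear operator that preserves $\mathcal M_B$ and satisfies $0\leq T\leq T_p$ entrywise for some rule $p$. If $f$ is absolutely summable and $(\mathcal A_\theta-T)f\in\mathcal M_B$, then $f\in\mathcal M_B$.*

For the static priority with ordering $1,\ldots,K$, we have $T_p=\sum_kO_1\cdots O_{k-1}S_k$. For a random priority, $T_p$ is a convex combination of such operators. Since $\delta\in\mathcal M_{[K]}$, Lemma 1 gives $P\in\mathcal M_{[K]}$.

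It remains to identify the marginals of the mixing measure. Under any blind rule, a waiting client keeps its own queue non-empty, so later arrivals of its class do not affect its waiting time. The class has Poisson arrivals and leaves the queue in order of arrival. These are the hypotheses of the single-class law [12], which says that the class-$k$ marginal of $P$ is a Poisson mixture over $r_k$ times the waiting time. A Poisson mixture determines its mixing distribution. Therefore

$$
\text{a blind rule obeys the joint law whenever } P\in\mathcal M_{[K]}. \tag{3}
$$

We have proved the following.

**Theorem 1.** *Every random priority, and in particular every static priority, obeys the joint law at all arrival rates with $r<1$.*

## 3. Waiting-Time Coupling

For the static priority with ordering $1,\ldots,K$, the coupling can be made explicit. Let $\sigma_k=r_1+\cdots+r_k$, with $\sigma_0=0$. For $0\leq\sigma\leq r$ and $u\geq0$, let $y(\sigma,u)\geq1$ be the larger root of

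$$
y+\sigma/y=1+\sigma+u. \tag{4}
$$

Given $\mathbf z\in(0,1)^K$, we put $z(s)=z_k$ for $\sigma_{k-1}<s\leq\sigma_k$, and define

$$
u(\sigma)=\int_\sigma^r[1-z(s)]\,ds,\qquad Y(\sigma)=y(\sigma,u(\sigma)),\qquad y_k=Y(\sigma_k).
$$

We first recover, in a convenient form, the probability generating function (PGF) found in [16]. Let $\mathbf N$ have PMF $P$, and set $G_k=\mathbb E[\mathbf z^{\mathbf N};\,N_1=\cdots=N_k=0]$. Thus $G_0$ is the joint PGF and $G_K=1-r$. Equation (2) becomes

$$
\sum_jr_j(1-z_j)\,G_0=\sum_j(1/z_j-1)(G_{j-1}-G_j).
$$

The quantities $y_k,G_k,\ldots,G_K$ do not depend on $z_1,\ldots,z_k$. On setting these variables equal to $1/y_k$ and using (4), we obtain

$$
(y_k-1)G_k=\sum_{j>k}(1/z_j-1)(G_{j-1}-G_j),\qquad 0\leq k\leq K.
$$

Subtracting consecutive equations gives

$$
(z_k-1/y_{k-1})\,y_{k-1}G_{k-1}=(z_k-1/y_k)\,y_kG_k. \tag{5}
$$

On the interval $(\sigma_{k-1},\sigma_k)$, differentiation of (4) yields

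$$
\frac{d}{d\sigma}\Big(z_k-\frac1Y\Big)=\frac{z_k-1/Y}{Y^2-\sigma}.
$$

The bracket on the right of (5) is therefore the bracket on the left multiplied by $\exp\int_{\sigma_{k-1}}^{\sigma_k}d\sigma/(Y^2-\sigma)$. The brackets vanish only when $z_k=1/y_k$, and that case follows by continuity. Since $y_0=1+u(0)$ and $y_K=1$, we arrive at

$$
G_0(\mathbf z)=\frac1{1+u(0)}\exp\left\{-\int_0^r\left[\frac1{1-\sigma}-\frac1{Y^2(\sigma)-\sigma}\right]d\sigma\right\}. \tag{6}
$$

Now let $\kappa(\sigma,t)=\sigma^{-1/2}e^{-(1+\sigma)t}I_1(2\sqrt\sigma\,t)$, where $I_1$ is the modified Bessel function. Its standard Laplace transform gives

$$
\int_0^\infty e^{-ut}\kappa(\sigma,t)\,dt=\frac1{y^2(\sigma,u)-\sigma},
$$

which equals $1/(1-\sigma)$ at $u=0$. Let $\{(s_i,t_i)\}$ be a Poisson process on $(0,r)\times(0,\infty)$ with intensity $\kappa$, and let $\xi$ be an independent unit exponential. We define

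$$
V(\sigma)=\xi+\sum_{s_i\leq\sigma}t_i,\qquad W_k=\frac1{r_k}\int_{\sigma_{k-1}}^{\sigma_k}V(\sigma)\,d\sigma. \tag{7}
$$

Then $\sum_kr_k(1-z_k)W_k=\xi u(0)+\sum_it_iu(s_i)$. The exponential formula for Poisson processes shows that (6) equals $\mathbb E\exp\{-\sum_kr_k(1-z_k)W_k\}$. This is (1), and the marginals are correct by the argument leading to (3).

At fixed $u$, equation (4) gives $\partial_\sigma\log(y-\sigma)=-1/(y^2-\sigma)$. Consequently,

$$
\omega(\sigma,u)\equiv\mathbb E e^{-uV(\sigma)}=\frac{1-\sigma}{y(\sigma,u)-\sigma}.
$$

This is the waiting-time transform of [5, 17] for a class of vanishing intensity that has load $\sigma$ ahead of it. We may summarize as follows.

**Theorem 2.** *Under static priority, (1) holds with the vector (7). The process $V$ has independent increments, and its one-dimensional distributions are the waiting-time distributions with transforms $\omega(\sigma,\cdot)$, $0\leq\sigma\leq r$. This family of marginals determines the joint PGF through*

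$$
\log G_0(\mathbf z)=\log\omega(0,u(0))+\int_0^r(\partial_\sigma\log\omega)(\sigma,u(\sigma))\,d\sigma .
$$

The vector (7) is infinitely divisible, and hence so is $\mathbf N$. Expanding $\omega$ gives $\operatorname{Var}V(\sigma)=(1+2\sigma)/(1-\sigma)^4$, so that

$$
\operatorname{Cov}(N_j,N_k)=r_k\left[\frac{\sigma_j}{(1-\sigma_j)^3}-\frac{\sigma_{j-1}}{(1-\sigma_{j-1})^3}\right],\qquad j<k.
$$

As a check, the two-level value $r_1r_2/(1-r_1)^3$ also follows by differentiating the PGF in [17].

## 4. Two-Level Converse

Under a deterministic rule, the probability flux leaving a state by service belongs to a single class, so the product of the fluxes of two classes vanishes. We shall show that the joint law places these fluxes in a space of arrays that has no zero divisors.

A finite signed measure $\nu$ has an *exponential moment* if $\int e^{\epsilon|\mathbf w|}\,d|\nu|<\infty$ for some $\epsilon>0$. Let $\mathcal E_d$ be the linear span of the arrays

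$$
\mathbf n\mapsto q(\mathbf n)\int\mathbf w^{\mathbf n}\,d\nu(\mathbf w),\qquad\mathbf n\in\mathbb N_0^d,
$$

where $q$ is a polynomial and $\nu$ is such a measure on the *open* orthant $(0,\infty)^d$. This space is closed under forward shifts and under multiplication by polynomials. The following is proved in Appendix B.

**Lemma 2.** *If $F,F'\in\mathcal E_d$ and $F(\mathbf n)F'(\mathbf n)=0$ for every $\mathbf n$, then $F\equiv0$ or $F'\equiv0$.*

Let $K=2$, and suppose that a deterministic rule obeys (1) at one pair $(r_1,r_2)$. With $X_k=r_kW_k>0$, we have

$$
a!\,b!\,P(a,b)=\mathbb E\big[e^{-X_1-X_2}X_1^aX_2^b\big],
$$

which belongs to $\mathcal E_2$. Let us introduce the partial anti-diagonal sums

$$
C(a,b)=\sum_{i=0}^aP(i,a+b+1-i).
$$

The $v$-derivative of

$$
\sum_{i=0}^a\frac{(X_1+v)^i(X_2-v)^{a+b+1-i}}{i!\,(a+b+1-i)!}
$$

telescopes to $-(X_1+v)^a(X_2-v)^b/(a!\,b!)$, and the sum vanishes at $v=X_2$. Hence

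$$
a!\,b!\,C(a,b)=\mathbb E\left[e^{-X_1-X_2}\int_0^{X_2}(X_1+v)^a(X_2-v)^b\,dv\right],
$$

which also belongs to $\mathcal E_2$.

Let $J_k=p_kP$ denote the fluxes. We sum (2) over the states that appear in $C(a,b)$, using $J_1+J_2=P$ away from the origin and $J_1(0,\cdot)=0$. For $a\geq1$ and $b\geq0$, the result is

$$
J_1(a+1,b+1)=(1+r)C(a,b)-rC(a-1,b)-r_2P(a,b)-C(a,b+1). \tag{8}
$$

It follows that the array $(a+2)!\,(b+1)!\,J_1(a+2,b+1)$, indexed by $a,b\geq0$, lies in $\mathcal E_2$. So does the corresponding array for $J_2=P-J_1$. Their product vanishes, and Lemma 2 shows that one class is selected throughout the region $n_1\geq2$, $n_2\geq1$.

By symmetry, one class is selected throughout $n_1\geq1$, $n_2\geq2$. The two regions overlap. After relabelling, class 1 is therefore selected whenever both queues are non-empty, except possibly at $(1,1)$.

To settle that state, we observe that (2) now gives, for $a\geq0$,

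$$
(a+2)!\,\big[(1+r)P(a+1,0)-r_1P(a,0)-P(a+2,0)\big]=2J_2(1,1)\,\delta_{a0}.
$$

The left-hand side lies in $\mathcal E_1$. Its product with the non-zero array $a\mapsto a$, which also lies in $\mathcal E_1$, vanishes. Lemma 2 yields $J_2(1,1)=0$. Together with Theorem 1, this proves the following.

**Theorem 3.** *Let $K=2$, and fix any $r_1,r_2>0$ with $r_1+r_2<1$. A deterministic rule obeys the joint law at $(r_1,r_2)$ if and only if it is a static priority.*

The only property of the $W_k$ that we used is their positivity. Thus, for every other deterministic two-class rule, no strictly positive random vector whatever satisfies (1), at any ergodic arrival rates.

## 5. Multi-Level Converse

For $K\geq3$, the balance equations no longer determine the individual fluxes from $P$. We isolate one flux at a time by letting one class carry almost all of the load.

### 5.1. Boundary Limit

Fix $r\in(0,1)$ and a class $k$. Suppose that a rule obeys the joint law along a sequence of positive arrival vectors that have total $r$ and converge to $r\mathbf e_k$.

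A client waits at least until the next selection epoch, and at most until the whole queue next empties. Each $W_j$ therefore lies stochastically between a unit exponential and the emptying time $\tau$ of an M/M/1 queue started with one client more than its stationary number. The distribution of $\tau$ depends only on $r$ and has an exponential moment. It follows that the vectors $\mathbf W$ are tight in $(0,\infty)^K$ and, by Hölder's inequality, have a uniformly bounded exponential moment.

We pass to a subsequential limit in distribution, again denoted by $\mathbf W$. By uniform integrability,

$$
P(\mathbf n)\prod_j\frac{n_j!}{r_j^{n_j}}\;\longrightarrow\; m(\mathbf n)\equiv\mathbb E\big[\mathbf W^{\mathbf n}e^{-rW_k}\big]=\int\mathbf w^{\mathbf n}\,dM(\mathbf w).
$$

Here $M$ is a non-zero positive measure on the open orthant, and it has an exponential moment. After this rescaling, the service term of class $j$ in (2) carries a factor $r_j$. Only the term $j=k$ survives, and so

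$$
(1+r)m(\mathbf n)-\sum_jn_jm(\mathbf n-\mathbf e_j)=r\,p_k(\mathbf n+\mathbf e_k)\frac{m(\mathbf n+\mathbf e_k)}{n_k+1}+(1-r)\delta(\mathbf n). \tag{9}
$$

The positivity of $M$ enters through the next lemma, which is proved in Appendix C.

**Lemma 3.** *Let $M$ be a finite positive measure and $\eta$ a finite signed measure on $[0,\infty)^d$, both with exponential moments. Suppose that, for some $\theta>0$, the moments $m$ of $M$ satisfy*

$$
\theta m(\mathbf n)-\sum_jn_jm(\mathbf n-\mathbf e_j)=\int\mathbf w^{\mathbf n}\,d\eta(\mathbf w)\qquad\text{for all }\mathbf n\in\mathbb N_0^d.
$$

*Then the restriction of $\eta$ to the boundary of the orthant is non-negative.*

### 5.2. Deterministic Rules

Assume that the rule is deterministic and that the hypothesis of Section 5.1 holds for every class. We show that the rule is blind.

Fix $I\subseteq[K]$ with at least two elements, and let $\mathbf 1_I$ be its indicator vector. Let $k$ be the class selected in the state $2\cdot\mathbf 1_I$, and consider (9) for this $k$. Put $\mathbf n=\mathbf 1_I+\boldsymbol\ell$, with $\boldsymbol\ell\in\mathbb N_0^I$. Multiplying (9) by $n_k+1$ shows that

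$$
\boldsymbol\ell\mapsto p_k(\mathbf n+\mathbf e_k)\,m(\mathbf n+\mathbf e_k)
$$

lies in $\mathcal E_{|I|}$. By subtraction, the same holds with $1-p_k$ in place of $p_k$. The product of the two arrays vanishes, and $m$ is strictly positive. By Lemma 2, $p_k$ is constant on the states with support $I$ and $n_k\geq2$. By the choice of $k$, the constant is $1$.

The remaining states with support $I$ have the form $\mathbf n'+\mathbf e_k$, where $\mathbf n'$ has support $I\setminus\{k\}$. Fix $\mathbf n'$ and set $m_a=m(\mathbf n'+a\mathbf e_k)$, which is the moment sequence of a positive measure on $(0,\infty)$. Equation (9) gives

$$
(1+r)m_a-am_{a-1}=\sum_{j\neq k}n'_j\,m(\mathbf n'-\mathbf e_j+a\mathbf e_k)+\frac{r\,m_{a+1}}{a+1}-r\big[1-p_k(\mathbf n'+\mathbf e_k)\big]m_1\delta_{a0}.
$$

The first two terms on the right are moment sequences of measures on $(0,\infty)$ with exponential moments. The last term is the moment sequence of an atom at zero. Lemma 3, with $d=1$, requires this atom to be non-negative, so $p_k(\mathbf n'+\mathbf e_k)=1$.

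Thus class $k$ is selected in every state with support $I$, and the rule is blind.

### 5.3. Blind Rules

Now let the rule be blind, possibly randomized, and let the hypothesis of Section 5.1 hold for every class. For $A\subseteq[K]\setminus\{k\}$, we define the Block–Marschak sums [3]

$$
b_k(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,p_k([K]\setminus B).
$$

Falmagne's theorem [7] states that there is a distribution on the orderings of $[K]$, under which each $p_k(I)$ is the probability that $k$ comes first in $I$, if and only if all the $b_k(A)$ are non-negative.

By Möbius inversion,

$$
p_k(\mathbf n+\mathbf e_k)=\sum_{A\subseteq[K]\setminus\{k\}}b_k(A)\,\mathbf 1\{n_j=0\text{ for all }j\in A\}.
$$

Let $\eta_A$ be the image of $w_k\,dM(\mathbf w)\,dv$, with $0<v<1$, under the map that replaces $w_k$ by $vw_k$ and sets $w_j=0$ for $j\in A$. Its moments are

$$
\int\mathbf w^{\mathbf n}\,d\eta_A=\mathbf 1\{n_j=0\text{ for all }j\in A\}\,\frac{m(\mathbf n+\mathbf e_k)}{n_k+1}.
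$$

The right-hand side of (9) is therefore the moment array of

$$
\eta=(1-r)\delta_{\mathbf 0}+r\sum_Ab_k(A)\,\eta_A .
$$

Each $\eta_A$ is non-zero and positive, and is carried by the face on which exactly the coordinates in $A$ vanish. These faces are disjoint, and none contains the origin. For non-empty $A$ the face lies in the boundary, so Lemma 3 gives $b_k(A)\geq0$. Also $b_k(\emptyset)=p_k([K])\geq0$.

By Falmagne's theorem, the rule is a random priority. If it is deterministic, every ordering of positive probability agrees with it in every state, so it is a static priority. Combining this with Section 5.2 and Theorem 1, we obtain the main result.

**Theorem 4.** *Fix $K\geq2$ and $r\in(0,1)$.*

*(a) A deterministic rule obeys the joint law at every positive arrival vector with total $r$ if and only if it is a static priority.*

*(b) A blind rule obeys the joint law at every positive arrival vector with total $r$ if and only if it is a random priority.*

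### 5.4. Randomized Two-Level Rules

For two classes, blindness need not be assumed if the total load is also allowed to vary. Suppose that an arbitrary two-class rule obeys the joint law at all ergodic arrival rates. Take the limit of Section 5.1 with $k=1$, and introduce the row vectors

$$
x_i(a)=\frac{r^a\,m(a,i)}{a!\,i!},\qquad a=0,1,\ldots
$$

Then $x_0(a)=(1-r)r^a$ and $x_i\mathbf 1=\mathbb EW_2^i/i!$, and each $x_i$ has a finite first moment in $a$.

For $i\geq1$, let $Q_i$ be the generator of the chain on $\mathbb N_0$ with birth rate $r$, death rate $p_1(a,i)$ and killing rate $p_2(a,i)$. Equation (9) says that $-x_iQ_i=x_{i-1}$. The chain has bounded rates and is killed almost surely, so $x_i=x_{i-1}\Gamma_i$, where $\Gamma_i=\int_0^\infty e^{tQ_i}dt$. Comparison with the M/M/1 queue shows that the mean lifetime $h=\Gamma_1\mathbf 1$ satisfies $1\leq h(a)\leq(a+1)/(1-r)$.

As $r_2\to0$, a class-2 client meets another waiting client of its class with probability $O(r_2)$. The limiting $W_2$ is therefore distributed as the lifetime of the $Q_1$-chain started from $x_0$. Equating moments gives

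$$
x_i\mathbf 1=x_0\Gamma_1^i\mathbf 1\qquad\text{for all }i. \tag{10}
$$

Suppose that $p_1(\cdot,i)\neq p_1(\cdot,1)$ for some $i\geq2$, and take the least such $i$. Then $x_{i-1}=x_0\Gamma_1^{i-1}$, so (10) reads $x_i\mathbf 1=x_{i-1}h$. Substituting $\mathbf 1=-Q_1h$ and $x_{i-1}=-x_iQ_i$, we find

$$
\sum_{a\geq1}x_i(a)\,\big[p_1(a,i)-p_1(a,1)\big]\,h(a-1)=0. \tag{11}
$$

For $r\leq1/2$ and some absolute constant $L$, we have

$$
\frac{(1-r)(a+i)!}{(1+r)^{a+i}}\leq m(a,i)\leq\mathbb E\tau^{a+i}\leq L^{a+i}(a+i)!\,.
$$

The lower bound follows from (9) by induction, and the upper bounds from Hölder's inequality and the exponential moment of $\tau$.

Let $a_0$ be the least index at which the bracket in (11) is non-zero. Neither $i$ nor $a_0$ depends on $r$. As $r\to0$, the term $a=a_0$ has exact order $r^{a_0}$, while the remaining terms sum to $O(r^{a_0+1})$. This contradicts (11).

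Hence $p_1(a,i)$ does not depend on $i\geq1$. By symmetry, it does not depend on $a\geq1$ either. With Theorem 1, this gives the following.

**Theorem 5.** *An arbitrary two-class rule obeys the joint law at all positive arrival rates with $r<1$ if and only if it is a random priority.*

## 6. Cyclic Rule

We now show that Theorem 3 has no analogue for any $K\geq3$. Consider the following deterministic blind rule:

- If classes $3,\ldots,K$ are all empty, class 2 is served before class 1.
- Otherwise, the first non-empty class in the order $1,3,4,\ldots,K$ is served.

When only two queues are non-empty, this rule prefers 2 to 1, 1 to 3, and 3 to 2. It is therefore not a static priority. We put $r_*=r_3+\cdots+r_K$, and assume that

$$
r_1(1+r)^2\leq r_2r_*. \tag{12}
$$

Let $O_*=O_3\cdots O_K$ and $T'=S_1+O_1\sum_{k\geq3}O_3\cdots O_{k-1}S_k$. The balance equations can be arranged as

$$
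(\mathcal A_1-T')P=O_*(S_2-S_1)P+O_2O_*S_1P+(1-r)\delta. \tag{13}
$$

The operator $T'$ preserves $\mathcal M_{[K]}$ and is dominated by the operator of the static priority $1,3,\ldots,K,2$. By Lemma 1 and (3), it suffices to show that the right-hand side of (13) lies in $\mathcal M_{[K]}$.

Let $P_*$ be the PMF of $(N_1,N_2,N_3+\cdots+N_K)$. It is the stationary PMF of the three-class version of the rule with rates $(r_1,r_2,r_*)$, for which

$$
T_p=(1-O_3)S_1+O_2O_3S_1+O_3S_2+O_1S_3.
$$

This operator preserves both $\mathcal M_{\{1\}}$ and $\mathcal M_{\{2\}}$, so $P_*$ belongs to both cones by Lemma 1. We define the two-dimensional arrays

$$
f(a,b)=P_*(a,b,0),\qquad H(a,b)=\delta_{a0}\,P_*(0,b,1).
$$

An array that is a Poisson mixture in some coordinates, and is supported where the others vanish, is a Poisson mixture in all coordinates. This covers the last two terms of (13). Our task is thus to prove that

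$$
(S_2-S_1)f\in\mathcal M_{\{1,2\}}. \tag{14}
$$

Set $\mathcal L=1+r-r_1Z_1-r_2Z_2-S_2$. This is the two-class operator $\mathcal A_\theta-S_2$ with $\theta=1+r_*$. The balance equations at the states $(a,b,0)$ read

$$
\mathcal Lf=O_2S_1f+H+(1-r)\delta. \tag{15}
$$

Since $S_kZ_k=1$ and $Z_kS_k=1-O_k$, we have $\mathcal LS_k=S_k\mathcal L+r_kO_k$. Hence

$$
\mathcal LS_1f=O_2S_1^2f+r_1O_1f,\qquad\mathcal LS_2f=S_2H+r_2O_2f, \tag{16}
$$

and subtraction yields

$$
\mathcal L(S_2-S_1)f=\big(S_2H-r_1O_1f\big)+O_2\big(r_2-S_1^2\big)f. \tag{17}
$$

We treat the two terms on the right in turn.

For the first term, the balance equations at $(0,b,1)$ and $(0,b+1,0)$ are

$$
(1+r)H(0,b)=r_*f(0,b)+r_2H(0,b-1)+P_*(1,b,1)+P_*(0,b,2), \tag{18}
$$

$$
(1+r)f(0,b+1)=r_2f(0,b)+f(0,b+2)+H(0,b+1). \tag{19}
$$

On replacing $b$ by $b+1$ in (18) and inserting (19), we obtain

$$
\begin{aligned}
(1+r)^2H(0,b+1)-r_2r_*f(0,b)={}&r_*\big[f(0,b+2)+H(0,b+1)\big]\\
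&+(1+r)\big[r_2H(0,b)+P_*(1,b+1,1)+P_*(0,b+1,2)\big].
\end{aligned}
$$

Every sequence on the right is a Poisson mixture in $b$, as is $f(0,b)$. By (12), so is $H(0,b+1)-r_1f(0,b)$. The first term of (17) is supported on $a=0$, and therefore lies in $\mathcal M_{\{1,2\}}$.

For the second term, put $\epsilon=r_1(1+r)/r_*$ and $F=(\epsilon-S_1)f$. From (15) and (16),

$$
(\mathcal L-O_2S_1)F=\epsilon H-r_1O_1f+\epsilon(1-r)\delta.
$$

The right-hand side is non-negative by (18) and is supported on $a=0$, so it belongs to $\mathcal M_{\{1\}}$. Now $S_2+O_2S_1$ is the operator of a two-class static priority, so Lemma 1 gives $F\in\mathcal M_{\{1\}}$. Condition (12) implies $\epsilon\leq r_2$, and hence $\epsilon^2\leq r_2$. Therefore

$$
(r_2-S_1^2)f=(r_2-\epsilon^2)f+(\epsilon+S_1)F\in\mathcal M_{\{1\}}.
$$

Applying $O_2$ places the second term of (17) in $\mathcal M_{\{1,2\}}$.

Lemma 1, applied to (17) with $T=S_2$, now proves (14).

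**Theorem 6.** *For every $K\geq3$, the cyclic rule obeys the joint law whenever $r<1$ and $r_1(1+r)^2\leq r_2(r_3+\cdots+r_K)$.*

For example, the condition holds in a neighbourhood of $(r_1,r_2,r_3)=(0.01,0.2,0.2)$. As a consistency check, the three-class cyclic rule has $b_1(\{3\})=-1$. By Section 5.3, it must violate the law when class 1 carries nearly all of a given load, and (12) excludes that region.

## 7. Conclusions

Overtaking does not prevent a joint distributional Little's law. In the M/M/$c$ queue with a common service rate, static priorities satisfy the law with an explicit coupling. Among deterministic rules based on current queue lengths, validity of the law for every division of a fixed load characterizes them. One vector of arrival rates is always enough for this conclusion when there are two classes, but not when there are more.

Two cases remain open for $K\geq3$. We have not classified the rules that are both randomized and non-blind, nor all the deterministic rules that obey the law at one given arrival vector. Rules that use the history of the system, and models with class-dependent service rates, lie outside the scope of the converse proved here.

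## Appendix A. Positivity

We prove Lemma 1. For $k\notin B$, the operators in (a) only move or delete slices of the array. For $k\in B$, part (a) follows from

$$
\Lambda_{n+1}(x)=\int_0^xe^{-(x-v)}\Lambda_n(v)\,dv,\qquad\delta_{n0}\Lambda_n(x)=e^{-x}\Lambda_n(0).
$$

For (b), we write

$$
R_\theta\equiv\mathcal A_\theta^{-1}=\int_0^\infty e^{-\theta t}\prod_ke^{tr_k(Z_k-1)}\,dt.
$$

The $k$-th factor adds an independent Poisson variable to coordinate $k$. If $k\in B$, this translates the mixing measure. Otherwise, it combines slices with non-negative weights. Hence $R_\theta$ preserves $\mathcal M_B$.

With $g=(\mathcal A_\theta-T)f$, iteration gives

$$
f=\sum_{j<\ell}(R_\theta T)^jR_\theta g+(R_\theta T)^\ell f.
$$

The last term has $\ell^1$-norm at most $\|(R_1T_p)^\ell|f|\|_1=\sum_{\mathbf n}|f(\mathbf n)|\,\phi_\ell(\mathbf n)$. Here $\phi_\ell(\mathbf n)$ is the probability that $\ell$ consecutive selection epochs, the first occurring in state $\mathbf n$, all find the queue non-empty. Along such a run, the total queue length is a random walk with mean step $r-1<0$. Thus $\phi_\ell(\mathbf n)\to0$, and the remainder vanishes by dominated convergence.

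It follows that $f$ is a convergent sum of members of $\mathcal M_B$. Adding their mixing measures completes the proof.

## Appendix B. Moment Arrays

We prove Lemma 2. Dividing a moment array by $n_j+1$ corresponds to multiplying the coordinate $w_j$ by an independent uniform variable on $(0,1)$. This preserves both the open orthant and the exponential moment. For any polynomial $q$ and sufficiently large $a$, the quotient $q(\mathbf n)/\prod_j(n_j+1)^a$ is a polynomial in the quantities $1/(n_j+1)$. After dividing by $\prod_j(n_j+1)^a$, we may therefore assume that $F$ and $F'$ are the moment arrays of signed measures $\nu$ and $\nu'$ on the open orthant, with exponential moments.

Let $\gamma$ be the image of $\nu\otimes\nu'$ under the map $t_j=\sqrt{w_jw'_j}$. It has an exponential moment because $t_j\leq(w_j+w'_j)/2$. This is Hardy's condition [11] for the products $w_jw'_j$. By hypothesis,

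$$
\int\mathbf t^{2\mathbf n}\,d\gamma=F(\mathbf n)F'(\mathbf n)=0\qquad\text{for all }\mathbf n.
$$

The symmetrization of $\gamma$ under sign changes of the coordinates thus has all of its moments equal to zero. Its Fourier transform is analytic in a strip, so the symmetrization vanishes. Since $\gamma$ is carried by the open orthant, $\gamma=0$.

Consequently,

$$
\int\mathbf w^{\mathbf s}\,d\nu\cdot\int\mathbf w^{\mathbf s}\,d\nu'=\int\mathbf t^{2\mathbf s}\,d\gamma=0
$$

whenever $\operatorname{Re}s_j>0$ for all $j$. Both factors are analytic on this connected domain, so one of them vanishes identically. Neither measure charges the boundary of the orthant, so dominated convergence extends this to all real $s_j\geq0$. Hence $F\equiv0$ or $F'\equiv0$.

## Appendix C. Boundary Measure

We prove Lemma 3. Let $\eta^{(t)}$ be the translate of $\eta$ by $t(1,\ldots,1)$, and put $M'=\int_0^\infty e^{-\theta t}\eta^{(t)}\,dt$. This signed measure has an exponential moment. Integration by parts in $t$ shows that its moments satisfy the recurrence in the lemma. The recurrence determines all moments by induction on $\sum_jn_j$. Measures with exponential moments are determined by their moments, so $M'=M$.

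Write $\mathbf w=\mathbf v(\mathbf w)+\rho(\mathbf w)(1,\ldots,1)$, where $\rho(\mathbf w)=\min_jw_j$. The point $\mathbf v(\mathbf w)$ lies on the boundary and is unchanged by the translations. For any Borel subset $E$ of the boundary and any $\epsilon>0$, we then have

$$
0\leq\frac1\epsilon M\{\mathbf v\in E,\ \rho\leq\epsilon\}=\int\mathbf 1\{\mathbf v(\mathbf w)\in E\}\left[\frac1\epsilon\int_0^{(\epsilon-\rho(\mathbf w))^+}e^{-\theta t}\,dt\right]d\eta(\mathbf w).
$$

The bracket is bounded by $1$ and tends to $\mathbf 1\{\rho(\mathbf w)=0\}$ as $\epsilon\to0$. Dominated convergence gives $\eta(E)\geq0$.

## References

[1] Bertsimas D, Mourtzinou G (1997) Multiclass queueing systems in heavy traffic: An asymptotic approach based on distributional and conservation laws. *Operations Research* 45(3):470–487.

[2] Bertsimas D, Nakazato D (1995) The distributional Little's law and its applications. *Operations Research* 43(2):298–310.

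[3] Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics* (Stanford University Press), 97–132.

[4] Boon M, Boxma O, Kella O, Miyazawa M (2017) Queue-length balance equations in multiclass multiserver queues and their generalizations. arXiv:1705.00457.

[5] Davis R (1966) Waiting-time distribution of a multi-server, priority queuing system. *Operations Research* 14(1):133–136.

[6] Dębicki K, Dieker AB, Rolski T (2007) Quasi-product forms for Lévy-driven fluid networks. *Mathematics of Operations Research* 32(3):629–647.

[7] Falmagne JC (1978) A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18(1):52–72.

[8] Formentin M, Swart JM (2015) The limiting shape of a full mailbox. arXiv:1511.04261.

[9] Groeneboom P (1983) The concave majorant of Brownian motion. *Annals of Probability* 11(4):1016–1027.

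[10] Haji R, Newell GF (1971) A relation between stationary queue and waiting time distributions. *Journal of Applied Probability* 8(3):617–620.

[11] Hardy GH (1917) On Stieltjes' "problème des moments". *Messenger of Mathematics* 46:175–182.

[12] Keilson J, Servi L (1988) A distributional form of Little's law. *Operations Research Letters* 7(5):223–227.

[13] Sleptchenko A, Selen J, Adan I, van Houtum GJ (2014) Joint queue length distribution of multi-class, single server queues with preemptive priorities. arXiv:1411.3176.

[14] Stanford DA, Taylor P, Ziedins I (2014) Waiting time distributions in the accumulating priority queue. *Queueing Systems* 77:297–330.

[15] Takine T (2001) Distributional form of Little's law for FIFO queues with multiple Markovian arrival streams and its application to queues with vacations. *Queueing Systems* 37:31–63.

[16] Zuk J, Kirszenblat D (2023) Joint queue-length distribution for the non-preemptive multi-server multi-level Markovian priority queue. arXiv:2311.01641.

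[17] Zuk J, Kirszenblat D (2023) Analytic approach to the non-preemptive Markovian priority queue. arXiv:2312.03992.
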